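# The Price of Ignoring Arrival Times: Sharp Bounds on the Prefactor of γ-CounterBoost in the Light-Tailed M/G/1 Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

Two policies have been designed to reduce the response time tail of a light-tailed M/G/1 queue in which the scheduler sees the type of each job. The γ-Boost policy orders jobs by a boosted arrival time. The γ-CounterBoost policy of Charlet and Van Houdt orders them by a boosted arrival counter and needs no clock. Both tails decay at the same exponential rate. For fixed job size distributions, the ratio of their prefactors is known to tend to one in heavy traffic.

This paper asks how large that ratio can be. For Poisson arrivals, class I job sizes, finitely many i.i.d. job types and any load $\lambda<1$, we prove that it lies between $1$ and $\Lambda^*=1.1457\ldots$, and that $\Lambda^*$ cannot be improved. More precisely, we determine the exact worst case for every value of $\gamma/\lambda$, where $\gamma$ is the decay rate. We also bound the logarithm of the ratio by $K(1-\lambda)/\lambda$, where $K=0.2543\ldots$ is again the best possible constant. As a consequence, when job sizes are known, γ-CounterBoost with sufficiently fine size classes comes within 14.6% of the smallest prefactor of any scheduling policy.

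## 1. Introduction

In an M/G/1 queue with a class I job size distribution [1], the response time under First Come First Served (FCFS) satisfies
$$P[R_{FCFS}>t]\sim c_{FCFS}\,e^{-\gamma t}.$$
No policy has a better decay rate than $\gamma$ [2], so policies that attain it are compared by their *prefactor*. The Nudge policy [5] and its variations [3, 8] showed that $c_{FCFS}$ can be reduced by letting short jobs pass a limited number of long ones. Yu and Scully [9] then introduced γ-Boost, which subtracts a size-dependent boost from each arrival time, and proved that it minimizes the prefactor when sizes are known. If only job types are known, γ-Boost uses one boost per type and is the best policy of this form. For unknown sizes, Harlev, Yu and Scully [6] obtained tail optimality with a Gittins policy.

### Clocks versus Counters

Charlet and Van Houdt [4] replaced the arrival time of a job by its position in the arrival sequence. Their γ-CounterBoost policy minimizes the prefactor among all Contextual CounterBoost (CCB) policies, in which the boost may depend on the types of nearby arrivals. With two types it is the Nudge-$M$ policy of [3].

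Three things are known about the cost of this replacement.

- With two types, γ-Boost has the smaller prefactor [9, Appendix D]. A footnote in [4] anticipates the same for more types.
- For fixed job size distributions, the ratio of the prefactors tends to one as the load tends to one. This was shown in [3] for two types and in [4, Theorem 5] in general.
- In the numerical examples of [4], the gap is small.

These facts give no bound that holds across job size distributions, even in heavy traffic. We therefore ask: *over all loads, numbers of types and job size distributions, how much can be lost by counting arrivals instead of timing them?* To our knowledge this question has not been studied.

### Challenges when Bounding the Ratio

It is not clear in advance that the answer is finite. FCFS can be worse than γ-Boost by an arbitrarily large factor, and so can Nudge-$M$ once there are three types (Proposition 1). A counter also measures time poorly, since its error over $n$ arrivals is of order $\sqrt n$, and the boosts have no uniform bound. Finally, the known formula for the prefactor of γ-CounterBoost contains the integer parts of all pairwise differences of boosts, which makes it hard to optimize over the input.

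### Main Technical Contribution

Throughout, we assume Poisson arrivals, class I job sizes and finitely many i.i.d. types. Let $\Lambda$ be the prefactor of γ-CounterBoost divided by that of γ-Boost with the same types. Our main result is
$$1\le\Lambda\le\Lambda^*=\frac{m^*}{m^*-1}\exp\Big(-\frac1{2(m^*-1)}\Big)=1.1457\ldots,$$
where $m^*=3.5128\ldots$ is the root larger than one of $m-1=2\log m$. Queues with two types come arbitrarily close to $\Lambda^*$.

We first write $\Lambda$ as a single integral that contains no integer parts. The key step is the Rounding Theorem, which shows that for each value of $\gamma/\lambda$ the worst case has integer counter boosts. For such boosts $\log\Lambda$ is a separable concave function, which can be maximized exactly.

### Practical Consequences

At high load the guarantee is stronger. We prove that $\log\Lambda\le K(1-\lambda)/\lambda$ with a sharp constant $K=0.2543\ldots$. At load $0.9$, for example, the counter costs less than 3% for every class I job size distribution and every choice of types.

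With known sizes, γ-Boost is optimal among all policies. Our bounds then compare a non-preemptive, clock-free policy with every scheduler (Corollary 1). With types only, our benchmark is γ-Boost, and we make no claim about policies that also exploit attained service.

### Paper Organization

Section 2 presents the model and the two known prefactor formulas. Section 3 derives the integral representation and the lower bound. Section 4 proves the Rounding Theorem, and Section 5 determines $\Lambda^*$. Section 6 treats high loads, Section 7 gives numerical values, and Section 8 concludes.

## 2. System Model and Boost Policies

Jobs arrive as a Poisson process of rate $\lambda<1$. Types are i.i.d., with type $i\in\{1,\dots,d\}$ having probability $p_i>0$ and size $S_i>0$. The size $S$ of a random job has mean one, so the load is $\lambda$. We assume that $S$ is class I: $E[e^{\theta S}]$ is finite for some $\theta>0$ and tends to infinity as $\theta$ approaches its abscissa of convergence. The decay rate $\gamma$ is the positive root of $\lambda(E[e^{\gamma S}]-1)=\gamma$. In what follows, a *queue* means a system of this kind.

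The prefactor of a policy is $\lim_{t\to\infty}e^{\gamma t}P[R>t]$, where $R$ is its stationary response time. We write
$$m_i=E[e^{\gamma S_i}],\qquad m=\sum_ip_im_i=1+\frac\gamma\lambda,\qquad \varepsilon=m-1,\qquad L=\log m,\qquad \kappa=\frac L\varepsilon .$$
Since $\kappa=\int_0^1(1+\varepsilon s)^{-1}ds$, it is a decreasing convex function of $m$, and
$$\frac1m<\frac2{m+1}\le\kappa<1.\tag{1}$$

**Definition 1.** Let $b_i=L^{-1}\log\big(m_i/(m_i-1)\big)$. The γ-CounterBoost policy [4] gives the $n$-th arrival the index $n-b_i$ if it has type $i$. The γ-Boost policy [9] gives a type-$i$ job arriving at time $a$ the index $a-Lb_i/\gamma$. Both serve the waiting job with the smallest index next, and ties go to the larger boost.

Define the weights $\pi_i=p_i(m_i-1)/\varepsilon$, which sum to one, and let
$$F(x)=\sum_i\pi_i\,1(b_i\ge x),\qquad \beta=\sum_i\pi_ib_i=\int_0^\infty F(x)\,dx .$$
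Put $c_Z=c_{FCFS}/m$. We rely on two published formulas.

**The prefactor of γ-Boost.** Suppose each job has a time boost $B\ge 0$ determined by its type or size, with $E[B(e^{\gamma S}-1)]<\infty$. By [9, Theorem 3.1], the prefactor is
$$c_Z\,E[e^{\gamma(S-B)}]\exp\big(\lambda E[B(e^{\gamma S}-1)]\big).$$
For γ-Boost this equals
$$c_{B}=c_Z\,\varepsilon\,m^{\beta}.\tag{2}$$

**The prefactor of γ-CounterBoost.** By [4, Theorem 1], this prefactor is $c_{CB}=c_Z\sum_ip_im_ir_i$, where
$$r_i=\prod_{k\ge1}\big(1+\varepsilon F(b_i+k)\big)\cdot\frac{1+\varepsilon F((b_i-k)+)}{m}.\tag{3}$$
Here $F(x+)$ is the right limit. We have listed the factors of [4] per arrival, using $\sum_jp_jm_j^{1(j\in J)}=1+\varepsilon\sum_{j\in J}\pi_j$. The first factor in (3) accounts for the $k$-th later arrival and the second for the $k$-th earlier one. All but finitely many factors equal one.

Since $p_im_i=\varepsilon\pi_im^{b_i}$, every queue satisfies
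$$\sum_i\pi_im^{b_i}=\frac m\varepsilon.\tag{4}$$

**Definition 2.** A *profile* is a triple $(m,\pi,b)$, where $m>1$, $\pi$ is a finite vector of positive weights with sum one, and all $b_i\ge0$. It is *feasible* if (4) holds.

**Lemma 1.** *Every feasible profile with all $b_i>0$ belongs to a queue in which each type has a deterministic size, and also to one in which each type is exponential. Every feasible profile is a limit of such profiles with the same $m$ and $\pi$.*

*Proof.* Set $m_i=1/(1-m^{-b_i})$ and $p_i=\varepsilon\pi_i(m^{b_i}-1)$. By (4), $\sum_ip_i=1$ and $\sum_ip_im_i=m$. Let $X_i$ be the constant $\log m_i$, or exponential with mean $1-1/m_i$, so that $E[e^{X_i}]=m_i$. Take
$$\gamma=\sum_ip_iE[X_i],\qquad S_i=X_i/\gamma,\qquad\lambda=\gamma/\varepsilon .$$
Then $S$ is class I with mean one, and $\lambda(E[e^{\gamma S}]-1)=\gamma$. Jensen's inequality gives $\gamma\le L<\varepsilon$, so $\lambda<1$.

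For the last claim, replace each $m^{b_i}$ by $(1-\zeta)m^{b_i}+\zeta m/\varepsilon$, which exceeds one and preserves (4), and let $\zeta\downarrow0$. ∎

## 3. The Price of Counting: Definition and Results

**Definition 3.** The *price of counting* of a profile is
$$\Lambda=m^{-\beta}\sum_i\pi_im^{b_i}r_i .$$

By (2) and (3), the profile of a queue has $\Lambda=c_{CB}/c_B$. Let $\nu$ be the probability measure on $(0,1]$ with density $\kappa m^u$, and put
$$\Phi(u)=\prod_{k\ge0}\big(1+\varepsilon F(k+u)\big).$$

**Theorem 1.** *For every profile,*
$$\Lambda=m^{-\beta}\int_0^1\Phi(u)\,\nu(du).\tag{5}$$
*In particular, $\Lambda$ is continuous in $b$.*

*Proof.* For real $u$ let
$$\Theta(u)=m^u\prod_{k\ge0}\big(1+\varepsilon F(u+k)\big)\prod_{k\ge1}\frac{1+\varepsilon F(u-k)}m .$$
This function has period one and equals $m^u\Phi(u)$ on $(0,1]$. Between jumps, $\Theta'=L\Theta$.

Suppose first that no two boosts differ by a nonzero integer. In each period, $\Theta$ then has one downward jump for each distinct boost value. At $u=b_i$ only the factor with $k=0$ jumps, so each type $i$ contributes $\varepsilon\pi_im^{b_i}r_i$ to the total size of the jumps. Over a period the jumps must cancel the growth. Hence
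$$\varepsilon\sum_i\pi_im^{b_i}r_i=L\int_0^1m^u\Phi(u)\,du,$$
which is (5).

In general, apply this case to $(1+\zeta)b$ for small $\zeta>0$. The $r_i$ do not change, because they depend only on which inequalities $b_j-b_l\ge k$ hold for integers $k\ge1$. The right side of (5) is continuous in $b$ by dominated convergence, so we may let $\zeta\downarrow0$. ∎

The next theorem extends the two-type comparison of [9] to any number of types.

**Theorem 2.** *Every queue has $\Lambda\ge1$, with equality if and only if all $m_i$ are equal.*

*Proof.* For $x\in[0,1]$ we have $\log(1+\varepsilon x)\ge Lx$, strictly if $0<x<1$. Applying this to (3) gives
$$\log r_i\ge L\sum_{k\ge1}\sum_j\pi_j\big[1(b_j-b_i\ge k)-1(b_i-b_j\ge k)\big].$$
The bracket is antisymmetric in $i$ and $j$, so $\sum_i\pi_i\log r_i\ge0$. By Jensen's inequality,
$$\log\Lambda\ge\sum_i\pi_i\log r_i\ge0 .$$
If two boosts differ by at least one, the second inequality is strict. Otherwise all $r_i=1$, and the first is strict unless all boosts are equal. ∎

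## 4. The Rounding Theorem

For $m>1$, let $h(g)=\log(1+g)-\kappa g$ and
$$V(m)=\sup\Big\{\sum_{k\ge0}h(g_k)\ :\ g_k\ge0,\ \sum_{k\ge0}m^kg_k=\frac1\varepsilon\Big\}.\tag{6}$$
We will see that (6) is the worst-case problem restricted to integer boosts. This section shows that other boosts are no worse.

**Theorem 3 (Rounding Theorem).** *Every feasible profile satisfies $\log\Lambda\le V(m)$.*

Call a profile *simple* if all its non-integer boosts have the same fractional part. The proof first reduces to simple profiles and then removes the remaining fractional part.

**Lemma 2.** *Fix $m$, $\pi$ and $C>0$. If $\Lambda\le C$ for all simple feasible profiles $(m,\pi,b)$, then $\Lambda\le C$ for all feasible profiles $(m,\pi,b)$.*

*Proof.* Take a feasible $b$, put $n_i=\lfloor b_i\rfloor$, and label the types by increasing fractional part. Keep the $n_i$ fixed and let $v_i=m^{b_i-n_i}$ vary over the simplex
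$$1=v_0\le v_1\le\dots\le v_d\le v_{d+1}=m .$$
If $v_j<m^u\le v_{j+1}$, then $b_i\ge k+u$ holds exactly when $n_i>k$, or $n_i=k$ and $i>j$. On this interval, $\Phi(u)$ therefore equals a number $\Phi_j$ that does not depend on $v$. Consequently
$$\int\Phi\,d\nu=\frac1\varepsilon\sum_{j=0}^d\Phi_j\,(v_{j+1}-v_j)$$
is affine in $v$. The geometric mean $m^\beta=\prod_i(m^{n_i}v_i)^{\pi_i}$ is concave in $v$. Hence $\int\Phi\,d\nu-Cm^\beta$ is convex.

Condition (4) is a hyperplane in $v$. The convex function attains its maximum at a vertex of the intersection of this hyperplane with the simplex, and such a vertex lies on an edge of the simplex. On an edge, the coordinates take at most one value other than $1$ and $m$. The maximizing profile is thus simple, and by (5) the maximum is at most zero. ∎

Now consider a simple feasible profile whose boosts lie in $\mathbb Z\cup(\mathbb Z+t)$, where $0<t<1$. For $k\ge0$ define
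$$f_k=\varepsilon F(k+1),\qquad \delta_k=\varepsilon\sum_i\pi_i1(b_i=k+t),\qquad q=\nu((0,t])=\frac{m^t-1}\varepsilon,\qquad g_k=f_k+q\delta_k .$$
For $u\in(0,1]$ we have $\varepsilon F(k+u)=f_k+\delta_k1(u\le t)$, and $g_k$ is the $\nu$-average of this function. Therefore
$$\sum_i\pi_im^{b_i}=1+L\int_0^\infty m^xF(x)\,dx=1+\sum_km^kg_k,\tag{7}$$
so (4) is exactly the constraint in (6).

Passing from the profile to $(g_k)$ amounts to splitting the weight at each boost $k+t$ between the boosts $k$ and $k+1$, in proportions $1-q$ and $q$. The next lemma shows that this split does not decrease $\Lambda$.

**Lemma 3.** *A simple feasible profile satisfies $\log\Lambda\le\sum_kh(g_k)$. Equality holds if all boosts are integers.*

*Proof.* Put
$$a_k=\frac{\delta_k}{1+f_k},\qquad \alpha_k=\prod_{j\ge k}(1+a_j)-1,\qquad\Delta_k=\sum_{j\ge k}\delta_j,$$
and let $\psi(x)=\log(1+qx)-q\log(1+x)$. Then $\psi(0)=0$ and
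$$\psi'(x)=\frac{q(1-q)\,x}{(1+x)(1+qx)}.\tag{8}$$
We have $L\beta=\kappa\sum_k(f_k+t\delta_k)$ and $\kappa(t-q)=\psi(\varepsilon)/\varepsilon$. Formula (5) thus gives
$$\log\Lambda-\sum_kh(g_k)=G-\Delta_0\frac{\psi(\varepsilon)}\varepsilon,\qquad\text{where}\quad G=\log(1+q\alpha_0)-\sum_k\log(1+qa_k).$$
If $\Delta_0=0$, both terms vanish, which proves the claim about integer boosts. Assume $\Delta_0>0$. We must show that $G\le\Delta_0\psi(\varepsilon)/\varepsilon$.

Since $f_k\ge\Delta_{k+1}$, we have $1+a_k\le(1+\Delta_k)/(1+\Delta_{k+1})$. Hence
$$a_k\le\frac{\delta_k}{1+\Delta_{k+1}},\qquad\alpha_k\le\Delta_k\le\varepsilon.\tag{9}$$

*Case 1: $m\le3$.* By concavity, $\log(1+qa_k)\ge q\log(1+a_k)$. So $G\le\psi(\alpha_0)\le\psi(\Delta_0)$. As $\Delta_0\le\varepsilon\le2$, it suffices to show that $\psi(x)/x$ is nondecreasing on $(0,2]$.

The function $(1+s)/(1+qs)$ increases in $s$. By (8), for $x\le 2$,
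$$\psi(x)\le q(1-q)\frac{1+x}{1+qx}\int_0^x\frac{s\,ds}{(1+s)^2}\le q(1-q)\frac{1+x}{1+qx}\cdot\frac{x^2}{(1+x)^2}=x\psi'(x),$$
as required. To justify the second inequality, consider $x^2/(1+x)^2-\int_0^xs(1+s)^{-2}ds$. It vanishes at $0$, has derivative $x(1-x)/(1+x)^3$, and equals $10/9-\log3>0$ at $x=2$.

*Case 2: $m\ge3$.* From $1+\alpha_k=(1+a_k)(1+\alpha_{k+1})$ we obtain
$$1+q\alpha_k=(1+qa_k)(1+q\alpha_{k+1})+q(1-q)a_k\alpha_{k+1}.$$
Telescoping, and then using $\log(1+x)\le x$ and (9), gives
$$G=\sum_k\log\frac{1+q\alpha_k}{(1+qa_k)(1+q\alpha_{k+1})}\le q(1-q)\sum_ka_k\alpha_{k+1}\le q(1-q)\,\Delta_0\,\frac{\Delta_1}{1+\Delta_1}.$$
Feasibility limits $\Delta_1$. Indeed, by (4),
$$1=\varepsilon\sum_i\pi_i(m^{b_i}-1)\ge\Delta_1(m^{1+t}-1),$$
so
$$\frac{\Delta_1}{1+\Delta_1}\le m^{-1-t}=\frac1{m(1+q\varepsilon)}.$$
On the other hand, (8) yields
$$\frac{\psi(\varepsilon)}\varepsilon\ge\frac{q(1-q)}{\varepsilon(1+q\varepsilon)}\int_0^\varepsilon\frac{x\,dx}{1+x}=\frac{q(1-q)(1-\kappa)}{1+q\varepsilon}.$$
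The claim follows because $1-\kappa\ge1-\tfrac12\log3>\tfrac13\ge1/m$. ∎

Theorem 3 follows from (7), Lemma 3, and Lemma 2 with $C=e^{V(m)}$.

## 5. The Worst Case for γ-CounterBoost

Problem (6) is solved by the standard water-filling argument. For $w>0$ let
$$\chi(w)=\max_{g\ge0}\big[\log(1+g)-wg\big]=(w-1-\log w)\,1(w<1).$$
This function is convex and nonincreasing, and the maximum is attained at $g=(1/w-1)^+$.

**Lemma 4.** *For every $m>1$,*
$$V(m)=\min_{A>0}\Big[\frac A\varepsilon+\sum_{k\ge0}\chi(\kappa+Am^k)\Big].\tag{10}$$
*The supremum in (6) is attained by $g_k=\big(1/(\kappa+Am^k)-1\big)^+$, with $A$ chosen to meet the constraint. If $m-2\ge\log m$, then $g_0=1/\varepsilon$, all other $g_k$ vanish, and*
$$V(m)=\log\frac m{m-1}-\frac{\log m}{(m-1)^2}.\tag{11}$$

*Proof.* For every $g_k\ge 0$ we have $h(g_k)\le Am^kg_k+\chi(\kappa+Am^k)$, with equality for the stated $g_k$. Summing over $k$ bounds $V(m)$ by the bracket in (10).

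For the stated $g_k$, the sum $\sum_km^kg_k$ is continuous in $A$, vanishes for $A\ge1-\kappa$, and tends to infinity as $A\downarrow0$. Some $A$ therefore meets the constraint and gives equality.

If $m-2\ge L$, take $A=\varepsilon/m-\kappa$. Then $\kappa+Am=\varepsilon-L\ge1$. This shows that $A>0$ and that $g_k=0$ for $k\ge1$, while $g_0=1/\varepsilon$. ∎

**Theorem 4.** *For every $m>1$, the supremum of $c_{CB}/c_B$ over all queues with $1+\gamma/\lambda=m$ equals $e^{V(m)}$. It is unchanged if all types are required to be deterministic, or all exponential.*

*Proof.* The upper bound is Theorem 3. For the lower bound, take the maximizer of Lemma 4. It is nonincreasing and has finitely many nonzero terms. By (1), it satisfies $g_0<1/\kappa-1<\varepsilon$.

Set $g_{-1}=\varepsilon$, and give the boost $k\ge0$ the weight $(g_{k-1}-g_k)/\varepsilon$, omitting zero weights. This profile has $\varepsilon F(k+1)=g_k$. It is feasible by (7), and it has $\log\Lambda=V(m)$ by Lemma 3. Lemma 1 and the continuity of $\Lambda$ complete the proof. ∎

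It remains to maximize over $m$. Formula (11) applies for $m\ge3.15$, and the next lemma disposes of smaller values.

**Lemma 5.** *If $1<m\le3.15$, then $V(m)<0.135$.*

*Proof.* *The range $1<m\le2$.* Put $\eta=1-\kappa$. If $(g_k)$ meets the constraint in (6), the step function $g(x)=g_{\lfloor x\rfloor}$ satisfies $\int_0^\infty m^xg(x)\,dx=1/L$. Hence, for every $A>0$,
$$\sum_kh(g_k)=\int_0^\infty h(g(x))\,dx\le\frac AL+\int_0^\infty\chi(\kappa+Am^x)\,dx .$$
Take $A=0.15\eta$ and substitute $s=0.15m^x$. The series $\chi(1-x)=\sum_{n\ge2}x^n/n$ shows that $\chi(\kappa+\eta s)\le(1-s)^2\chi(\kappa)$ for $0\le s\le1$. Therefore
$$V(m)\le0.15\,\frac\eta L+\frac{\chi(\kappa)}L\int_{0.15}^1\frac{(1-s)^2}s\,ds\le0.075+0.686\,\frac{\chi(\kappa)}L,$$
where $\eta/L\le1/2$ follows from (1).

Next we check that $\chi(\kappa)/L$ increases with $m$ on this range. By (1) and $\kappa>1/2$,
$$\frac{d\eta}{dL}=\frac{m\kappa-1}\varepsilon\ge\frac\eta\varepsilon>\frac\eta{2L},$$
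so $\eta^2/L$ increases. By the series above, $\chi(\kappa)/\eta^2$ increases as well. At $m=2$ their product is below $0.0861$, so $V(m)<0.1341$.

*The range $2\le m\le3.15$.* We use two intervals. On each, the table gives a multiplier $A$ and an affine function $\ell\le\kappa$. The two functions $\ell$ lie below the tangents to the convex function $\kappa$ at $m=2.4$ and $m=3$, respectively.

On each interval, $\ell(m)+Am^2$ is increasing and exceeds one, so the terms with $k\ge2$ in (10) vanish. Thus
$$V(m)\le D(m):=\frac A{m-1}+\chi(\ell(m)+A)+\chi(\ell(m)+Am).$$
The function $D$ is convex, so it suffices to evaluate it at the endpoints.

| Interval | $A$ | $\ell(m)$ | $D$ at left end | $D$ at right end |
|---|---|---|---|---|
| $[2,\,2.6]$ | $0.095$ | $0.983-0.1491m$ | $<0.1321$ | $<0.1343$ |
| $[2.6,\,3.15]$ | $0.14$ | $0.8732-0.108m$ | $<0.1324$ | $<0.1345$ |

All four values are below $0.135$. ∎

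**Theorem 5.** *Let $m^*=3.5128\ldots$ be the root larger than one of $m-1=2\log m$. Every queue satisfies*
$$\frac{c_{CB}}{c_B}\le\Lambda^*=\frac{m^*}{m^*-1}\exp\Big(-\frac1{2(m^*-1)}\Big)=1.1457\ldots$$
*No smaller constant is valid, even for two deterministic types or two exponential types.*

*Proof.* For $m\ge3.15$, differentiating (11) gives
$$V'(m)=\frac{2\kappa-1}{\varepsilon^2}.$$
Since $\kappa$ decreases, the maximum on this range is where $\kappa=1/2$, that is, at $m^*$. Its value is $\log\Lambda^*=0.13603\ldots$, which exceeds the bound of Lemma 5. Theorem 4 now gives the inequality and its sharpness. At $m^*$, the extremal profile uses only the boosts $0$ and $1$, so two types suffice. ∎

Since γ-CounterBoost is the best CCB policy [4, Theorem 4], no CCB policy has a better guarantee than $\Lambda^*$.

We now turn to known job sizes. Let $c_{opt}$ be the prefactor of γ-Boost when it uses exact sizes, so that $B=-\gamma^{-1}\log(1-e^{-\gamma S})$. By [9, Theorem 5.1], no policy has a smaller prefactor, even if it may preempt and knows the future.

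**Corollary 1.** *Fix $\lambda<1$, a class I size distribution and $\zeta>0$. There is a partition of the sizes into finitely many intervals such that γ-CounterBoost, with these intervals as types, satisfies $c_{CB}\le(\Lambda^*+\zeta)\,c_{opt}$.*

*Proof.* Let $\xi(x)=(x-1)\log\big(x/(x-1)\big)$, which is continuous on $(1,\infty)$ with values in $(0,1)$. If $I$ denotes the type of a random job, the formula of [9] gives
$$c_B=c_Z\,\varepsilon\,e^{E[\xi(m_I)]/\varepsilon},\qquad c_{opt}=c_Z\,\varepsilon\,e^{E[\xi(e^{\gamma S})]/\varepsilon}.$$
Divide $(0,n]$ into intervals of length $1/n$, add $(n,\infty)$, and discard intervals of probability zero. As $n\to\infty$, we have $m_I\to e^{\gamma S}$ almost surely. Hence $c_B\to c_{opt}$ by dominated convergence, and Theorem 5 applies. ∎

Nudge-$M$ can handle three types only by merging two of them, as in the experiments of [4]. It has no comparable guarantee.

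**Proposition 1.** *For every $C$ there is a queue with three types in which FCFS, and Nudge-$M$ with any $M$ and any merger of two types, have prefactor above $Cc_B$.*

*Proof.* Take $x>1$, $\pi_i=1/3$ and $m^{b_i}=x^i$ for $i=1,2,3$, with $m$ determined by (4). By Lemma 1, this is the profile of a queue.

Merging types $i$ and $j$ preserves $\gamma$ and $m$. It adds their weights, and it adds their values of $\pi_im^{b_i}=p_im_i/\varepsilon$. By (2), it therefore multiplies $c_B$ by
$$\Big(\frac{x^i+x^j}{2x^{(i+j)/2}}\Big)^{2/3}\ge\Big(\frac x4\Big)^{1/3}.$$
FCFS and Nudge-$M$ are CCB policies for the merged queue. By [4, Theorem 4] and Theorem 2, their prefactors are at least that of γ-Boost in the merged queue. Now let $x\to\infty$. ∎

## 6. Heavy Traffic

This section strengthens the limit $\Lambda\to1$ of [3, 4] to a bound that is uniform over job size distributions and has the exact rate. Let $z=1.1996\ldots$ be the positive root of $z\tanh z=1$, and put
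$$K=\frac{\sinh z}{\cosh^3z}=0.2543\ldots$$
For a random variable $Y$ with an independent copy $Y'$, write $H(Y)=\frac12E|Y-Y'|$. For a profile, let
$$H=L\sum_{i<j}\pi_i\pi_j|b_i-b_j|=L\int_0^\infty F(x)(1-F(x))\,dx .$$

**Lemma 6.** *Every profile satisfies*
$$\frac{\varepsilon^2}{2m^2L}\,H-\frac{L^2}{24}\le\log\Lambda\le\frac{1-\kappa}\kappa\,H .$$

*Proof.* On $(0,1]$, the function $\varphi=\log\Phi$ is a nonincreasing step function. By telescoping, $\Phi(0+)/\Phi(1)\le1+\varepsilon F(0+)\le m$. Up to an additive constant, $\varphi$ is therefore a convex combination of functions $L\cdot1(u\le t)$ with $t\in[0,1]$.

Each of these functions satisfies $\log\int e^\varphi d\nu=Lt=\int_0^1\varphi\,du$. By Hölder's inequality, their convex combinations satisfy $\log\int e^\varphi d\nu\le\int_0^1\varphi\,du$. In the other direction, Jensen's inequality gives
$$\log\int e^\varphi d\nu-\int_0^1\varphi\,du\ge\log\kappa+\frac L2=-\log\frac{\sinh(L/2)}{L/2}\ge-\frac{L^2}{24}.$$
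By (5), it follows that
$$-\frac{L^2}{24}\le\log\Lambda-\int_0^\infty\big[\log(1+\varepsilon F(x))-LF(x)\big]dx\le0 .$$

It remains to note that, for $y\in[0,1]$,
$$\frac{\varepsilon^2}{2m^2}\,y(1-y)\le\log(1+\varepsilon y)-Ly\le(\varepsilon-L)\,y(1-y).$$
The left inequality holds because the middle expression vanishes at $0$ and $1$ and has second derivative at most $-\varepsilon^2/m^2$. The right one holds because $(x-\log(1+x))/x^2=\int_0^1s(1+sx)^{-1}ds$ decreases in $x$. ∎

The next lemma uses the classical approach of bounding expected order statistics through the quantile function, as in [7].

**Lemma 7.** *Every bounded random variable $Y$ satisfies $H(Y)\le K\,E[e^Y]\,E[e^{-Y}]$. The constant $K$ is the best possible, even among variables with finite support.*

*Proof.* Shift $Y$ so that $E[e^Y]=E[e^{-Y}]=\mu$. Then $\mu=E[\cosh Y]$. If $Q$ is the quantile function of $Y$, we have $H(Y)=\int_0^1(2s-1)Q(s)\,ds$.

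Put $\sigma=\sinh z$ and $\tau=\cosh z$, so that $z=\tau/\sigma$. Let $Y_*$ be the symmetric variable with quantile function $Q_*(s)=\operatorname{arsinh}((2s-1)\sigma)$. Direct integration gives
$$\mu_*:=E[\cosh Y_*]=\frac1\sigma\int_0^z\cosh^2y\,dy=\frac{\tau^3}{2\sigma^2},$$
$$H(Y_*)=\frac1{\sigma^2}\int_0^zy\sinh y\cosh y\,dy=\frac{\tau^3}{4\sigma^3}=\frac{\mu_*}{2\sigma}.$$
By convexity, $\cosh Q\ge\cosh Q_*+\sigma(2s-1)(Q-Q_*)$. Integrating over $s$ yields
$$\sigma H(Y)\le\mu-\frac{\mu_*}2\le\frac{\mu^2}{2\mu_*},$$
that is, $H(Y)\le K\mu^2$. Equality holds for $Y_*$, which is a uniform limit of variables with finite support. ∎

**Theorem 6.**

*(a) Every queue with load $\lambda$ satisfies*
$$\log\frac{c_{CB}}{c_B}\le K\,\frac{1-\lambda}\lambda .$$

*(b) For fixed type probabilities and job size distributions,*
$$\lim_{\lambda\uparrow1}\frac{\log(c_{CB}/c_B)}{1-\lambda}=\frac1{E[S^2]}\sum_{i<j}p_ip_jE[S_i]E[S_j]\,\Big|\log\frac{E[S_i]}{E[S_j]}\Big|.$$

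*(c) The supremum of $\log(c_{CB}/c_B)$ over all queues with load $\lambda$ is asymptotic to $K(1-\lambda)$ as $\lambda\uparrow1$.*

*Proof.* (a) Let $\theta_i=1/(m_i-1)$. Then $Lb_i=\log(1+\theta_i)$ and $\pi_i\theta_i=p_i/\varepsilon$. Define
$$\omega(\theta)=1-\theta\log(1+1/\theta)=\int_0^1\frac{s\,ds}{\theta+s},\qquad\omega_i=\omega(\theta_i).$$
We need three properties of $\omega$.

1. The integral shows that $(1+\theta)\omega(\theta)$ decreases in $\theta$. Hence $L|b_i-b_j|\le|\log\omega_i-\log\omega_j|$.

2. Jensen's inequality gives $\log m_i\ge\gamma E[S_i]$. Hence
$$\sum_i\pi_i\omega_i=1-\frac1\varepsilon\sum_ip_i\log m_i\le1-\frac\gamma\varepsilon=1-\lambda .$$

3. By Cauchy–Schwarz, $1/\omega(\theta)$ is the minimum of $\int_0^1f(s)^2(\theta+s)s^{-1}ds$ over probability densities $f$ on $(0,1)$. It is therefore concave in $\theta$. Since $\sum_i\pi_i\theta_i=1/\varepsilon$,
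$$\sum_i\frac{\pi_i}{\omega_i}\le\frac1{\omega(1/\varepsilon)}=\frac1{1-\kappa}.$$

Apply Lemma 7 to the variable that equals $\log\omega_i$ with probability $\pi_i$. The three properties give $H\le K(1-\lambda)/(1-\kappa)$. By Lemma 6, $\log\Lambda\le K(1-\lambda)/\kappa$. Finally, $L\ge\gamma$ by Jensen's inequality, so $\kappa\ge\lambda$.

(b) As $\lambda\uparrow1$, the inequality $\kappa\ge\lambda$ forces $\gamma\to0$. Expanding $\lambda(E[e^{\gamma S}]-1)=\gamma$ gives $\varepsilon\sim\gamma\sim2(1-\lambda)/E[S^2]$. Moreover, $m_i-1\sim\gamma E[S_i]$, so
$$\pi_i\to p_iE[S_i],\qquad L(b_i-b_j)\to\log\frac{E[S_j]}{E[S_i]}.$$
Both bounds in Lemma 6 equal $\varepsilon H/2+O(\varepsilon^2)$, which gives the limit.

(c) The upper bound is (a). For the lower bound, let $Y$ take finitely many values $y_i$. Choose deterministic sizes $S_i=e^{y_i}E[e^{-Y}]$ with probabilities $p_i=P[Y=y_i]/S_i$. Then $\sum_ip_i=1$, $E[S]=1$ and $E[S^2]=E[e^Y]E[e^{-Y}]$. The limit in (b) is
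$$\frac{H(Y)}{E[e^Y]\,E[e^{-Y}]},$$
which can be made arbitrarily close to $K$ by Lemma 7. ∎

## 7. Numerical Results

The first table evaluates the exact worst case of Theorem 4, rounded to three decimals.

| $1+\gamma/\lambda$ | 1.5 | 2 | 3 | $m^*$ | 5 | 10 |
|---|---|---|---|---|---|---|
| $\sup c_{CB}/c_B$ | 1.099 | 1.126 | 1.141 | 1.146 | 1.130 | 1.080 |

The second table evaluates the bound of Theorem 6(a), rounded up. This bound improves on $\Lambda^*$ for loads of $0.66$ and above.

| $\lambda$ | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| Bound on $c_{CB}/c_B$ | 1.116 | 1.066 | 1.029 | 1.014 | 1.003 |

Moderate parameters already come close to $\Lambda^*$. Take two deterministic types with $m=3.5$, $m_2=100$ and $b_1=b_2+1$. The load is then about $0.17$, and about 2.1% of the jobs are 13.9 times as large as the others. Here $\Lambda\approx1.142$.

This example also explains the worst case. A scheduler that only counts is exactly indifferent about letting a short job pass the long job just before it, so γ-CounterBoost has the same prefactor as FCFS. The γ-Boost policy makes the swap only when the two arrivals are close in time, and it gains by doing so.

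In terms of latency, a prefactor ratio $\Lambda$ shifts high quantiles by $(\log\Lambda)/\gamma$ asymptotically, which is less than $0.137/\gamma$. This is under 6% of the shift $(\log10)/\gamma$ caused by dividing the target tail probability by ten.

## 8. Conclusion

In an M/G/1 queue with class I job sizes and finitely many i.i.d. types, replacing the arrival times of γ-Boost by arrival counters multiplies the prefactor by at most $1.1457\ldots$. This constant is sharp. The worst case is known exactly for each value of $\gamma/\lambda$, and its logarithm is asymptotic to $K(1-\lambda)$ as the load $\lambda$ tends to one.

We have not determined the exact worst case at a prescribed load below one. The results also depend on Poisson arrivals through (2), and it would be interesting to know how the price of counting changes with the variability of the interarrival times.
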